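# Deterministic weakly dependent error terms in the flexible seasonal time series model, and the exact rate that excludes them

Claude

*Autonomous unpublished manuscript*

**Abstract.** The errors of the flexible seasonal time series model may be assumed $\kappa$- or $\lambda$-weakly dependent, a condition meant to say that the past is gradually forgotten. We determine when it does say so. Let the dependence coefficients be $O(2^{-r\omega(r)})$ with $\omega$ nondecreasing, and let $T_j$ be a tower of $j$ twos. If $\sum_j1/\omega(T_j)<\infty$, the errors generate a Kolmogorov automorphism and form a mixingale. If the series diverges, as it does for every geometric rate, there is a white noise with these coefficients, any prescribed marginal law of finite variance, and zero entropy. It is a function of its remote past. No filtration makes it a mixingale, and it has no stationary martingale approximation. This proves a conjecture of Doukhan and Wintenberger. With such errors the local linear estimator has its usual normal limit, while the series can be forecast with vanishing error.

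**Keywords:** Flexible seasonal time series model; Weak dependence; Mixingale; Martingale approximation; Zero entropy; Local linear estimate

**JEL classification:** C14; C22

## 1 Introduction and previous research

Suppose that a series is observed over $n$ periods of $d$ seasons each. The flexible seasonal model is

$$y_{ij}=\alpha(t_i)+\beta_j(t_i)+e_{ij},\qquad t_i=i/n,\qquad \sum_{j=1}^d\beta_j\equiv0, \tag{1.1}$$

with a smooth trend $\alpha$ and smooth seasonal effects $\beta_j$. Put $\theta=(\alpha,\beta_1,\dots,\beta_{d-1})'$, and let $\mathbf A$ be the invertible matrix with $\mathbf A\theta=(\alpha+\beta_1,\dots,\alpha+\beta_d)'$. Then

$$\mathbf Y_i=\mathbf A\theta(t_i)+\mathbf e_i, \tag{1.2}$$

where the errors $\mathbf e_i\in\mathbb R^d$ are strictly stationary and centered. Cai and Chen [3] studied the local linear estimator of $\theta$ under strong mixing. Kim and Pak [14] replaced mixing by $\kappa$- and $\lambda$-weak dependence. They motivate this condition as a middle way between mixing and mixingales, under which the influence of the past fades. This article asks whether that description is correct.

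**Weak dependence and problems**

The coefficients come from [8, 9]; see also [6]. Let $s_1\le\dots\le s_u$ and $t_1\le\dots\le t_v$, with $t_1-s_u\ge r$. Let $f,g$ be bounded by 1 and Lipschitz for the $\ell^1$ norm, and put $\ell_f=u\operatorname{Lip}f$ and $\ell_g=v\operatorname{Lip}g$. Then $\kappa(r)$, $\eta(r)$ and $\lambda(r)$ are the smallest constants for which

$$\big|\operatorname{Cov}\big(f(\mathbf e_{s_1},\dots,\mathbf e_{s_u}),\,g(\mathbf e_{t_1},\dots,\mathbf e_{t_v})\big)\big|$$

is always bounded, respectively, by

$$\ell_f\ell_g\,\kappa(r),\qquad(\ell_f+\ell_g)\,\eta(r),\qquad(\ell_f+\ell_g+\ell_f\ell_g)\,\lambda(r).$$

In particular $\lambda\le\min(\kappa,\eta)$. Some authors forbid repeated indices. Our results hold under either convention.

Following McLeish [15], call a centered, square integrable stationary sequence a *mixingale* if some probability space carrying it has a filtration $(\mathcal F_t)$ with

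$$\sup_t\|E(\mathbf e_t\mid\mathcal F_{t-m})\|_2+\sup_t\|\mathbf e_t-E(\mathbf e_t\mid\mathcal F_{t+m})\|_2\longrightarrow0\qquad(m\to\infty). \tag{1.3}$$

No rate is required. Strongly mixing sequences, the causal weakly dependent sequences of [5], and functions of i.i.d. sequences all satisfy (1.3).

Doukhan and Wintenberger [9, Section 1] conjectured that some sequence is weakly dependent at a rate fast enough for Donsker's theorem, yet is neither Gaussian nor associated and satisfies no projective criterion of the kind introduced by Gordin [11]. They pointed out the obstacle: every possible filtration has to be excluded. We know of no earlier proof.

We prove the conjecture, and we find the exact rate at which weak dependence begins to imply (1.3). Let $T_0=1$ and $T_{j+1}=2^{T_j}$, and let $\omega\ge1$ be nondecreasing. Theorems 2.1 and 2.2 show that

$$\lambda(r)=O(2^{-r\omega(r)})\ \text{ implies (1.3)}\quad\Longleftrightarrow\quad\sum_{j}\frac1{\omega(T_j)}<\infty. \tag{1.4}$$

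The same equivalence holds for $\kappa$ and for $\eta$. Write $\log^*r=\min\{j:T_j\ge r\}$. The rate $2^{-r(\log^*r)^{c}}$ forces the mixingale property when $c>1$. When $c\le1$, it allows a white noise that is a function of its remote past. In particular, no geometric rate is sufficient.

The closest earlier results come from ergodic theory.

- Martingale methods are known to need positive entropy. Burton and Denker [2] and Volný [18] constructed functions satisfying the central limit theorem and the invariance principle in every aperiodic ergodic system, including those of zero entropy.
- Flaminio [10] constructed mixing (in the ergodic sense) processes of zero entropy in which any $k$ terms are independent.
- Bradley [1] constructed a $\rho$-mixing sequence determined by its remote past and remote future together. A strongly mixing sequence cannot be determined by its remote past alone.
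- In the other direction, a smooth volume-preserving diffeomorphism that mixes exponentially is Bernoulli [7].

The zero entropy examples above come with no bound on the weak dependence coefficients.

Our construction starts from coin tossing and removes a little entropy at each of infinitely many stages. Each stage imposes long parity checks. Their linear part, chosen by a Gilbert–Varshamov argument, hides most short checks from an observer who misses a gap. Their quadratic part hides the others, through the inner product bound known as Lindsey's lemma [4]. The idea of saving randomness while fooling two separated observers is familiar from pseudorandom generators [13]. Stationarity is obtained from the finitely dependent colouring of Holroyd and Liggett [12].

## 2 Main results and proof of theorems

Logarithms are to base 2, and $H$ is Shannon entropy. For a stationary sequence $Z$ with finitely many values, $H(Z_1,\dots,Z_n)/n$ decreases to the entropy rate $\operatorname{ent}(Z)$. A stationary sequence $(e_t)$ has *zero entropy* if $(\phi(e_t))$ has entropy rate zero for every measurable $\phi$ with finite range.

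A filtration is *stationary* if $\mathcal M_t=\tau^{-t}\mathcal M_0$, where $\tau$ is invertible, preserves the probability, and satisfies $e_t=e_0\circ\tau^t$.

A stationary sequence $X$ is *$m$-dependent* if $(X_t)_{t\le0}$ and $(X_t)_{t>m}$ are independent. Splitting a set at its gaps shows that $X_I=(X_t)_{t\in I}$ and $X_J$ are then independent whenever $I$ and $J$ are at distance greater than $m$. If $X$ has finitely many values and $\gamma=\operatorname{ent}(X)$, considering independent blocks of length $t$ gives

$$\gamma t\le H(X_1,\dots,X_t)\le\gamma(t+m). \tag{2.1}$$

**Assumptions:**

$A1$. The function $\omega:\{1,2,\dots\}\to[1,\infty)$ is nondecreasing, and $\varepsilon(r)=2^{-r\omega(r)}$.

$A2$. $\sum_j1/\omega(T_j)<\infty$.

$\bar A2$. $\sum_j1/\omega(T_j)=\infty$.

$A3$. The function $\theta$ is twice continuously differentiable. The kernel $K$ is a symmetric Lipschitz density supported in $[-1,1]$. The bandwidth satisfies $nh\to\infty$ and $nh^5=O(1)$.

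**Main results:**

The first lemma gives a sequence with one redundant coordinate out of $2M+1$, whose dependence across a gap is extremely small.

**Lemma 2.1.** *Let $q$ be a prime, $M\ge36$ a multiple of 12, $w\ge1$ an integer, and $N=4w^2$. There is a stationary sequence $(V_t)$ in $\mathbb F_q^{2M+1}$ with the following properties.*

*(i) Any $w$ of its terms are independent and uniform.*

*(ii) $H(V_1,\dots,V_k)\le2M(k+N)\log q$ for all $k$.*

*(iii) Let $s\ge1$. If $f$ depends on $(V_t)_{t\le0}$, $g$ depends on $(V_t)_{t>s}$, and $|f|,|g|\le1$, then $|\operatorname{Cov}(f,g)|\le q^{-M^2s/48}$. The covariance is zero if $s\ge N$.*

*Proof.* Put $n=N/2$. Let $a_t,b_t$, $t\in\mathbb Z$, be independent and uniform in $\mathbb F_q^M$. For vectors $p_1,\dots,p_N\in\mathbb F_q^M$ to be chosen, set $V_t=(a_t,b_t,c_t)$, where

$$c_t=\sum_{l=1}^N\langle p_l,a_{t-l}\rangle+\sum_{l=0}^{n-1}\langle b_{t-N+l},b_{t-l}\rangle .$$

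Property (ii) and the last sentence of (iii) are immediate. For a finitely supported $y\in\mathbb F_q^{\mathbb Z}$,

$$\sum_ty_tc_t=\sum_i\langle P_i(y),a_i\rangle+\sum_{i<j}D_{ij}(y)\langle b_i,b_j\rangle. \tag{2.2}$$

Here $P_i(y)=\sum_{l=1}^Ny_{i+l}\,p_l$. The entry $D_{ij}(y)$ equals $y_{n+(i+j)/2}$ if $j-i$ is even and at most $N$, and is zero otherwise.

*Step 1: few vectors have small rank.* Fix $s\ge1$. Let $\mathcal Y_s$ be the set of $y$ supported in $(s,s+N]$, and let $\rho_s(y)$ be the rank of $(D_{ij}(y))_{i\le0,\,j>s}$. We claim that, for every integer $k\ge0$,

$$\#\{y\in\mathcal Y_s:\rho_s(y)\le k\}\le q^{6k+3s}. \tag{2.3}$$

If $k+s>n$, this holds because $\#\mathcal Y_s=q^{2n}$. Suppose $k+s\le n$ and $\rho_s(y)\le k$. For $x\ge0$, $z\ge s$ and $x+z\le n$, the entry in row $-2x$ and column $2z$ is $y_{n+z-x}$.

Consider the submatrix with $0\le x\le k$ and $s\le z\le n-k$. Its $k+1$ rows satisfy a nontrivial linear relation, for which there are fewer than $q^{k+1}$ choices. The relation imposes $n-s-k+1$ equations on the $n-s+1$ values $y_t$ with $n+s-k\le t\le2n-k$. These equations are independent, since their leading indices differ. So these values of $y$ can be chosen in at most $q^{2k+1}$ ways.

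Apply the same argument to the columns of the submatrix with $s\le z\le s+k$ and $0\le x\le n-s-k$. It leaves at most $q^{2k+1}$ choices for the values with $2s+k\le t\le n+s+k$. At most $2s+2k-1$ indices in $(s,s+N]$ belong to neither range. This proves (2.3).

*Step 2: choice of the $p_l$.* Fix $p_N\ne0$, and choose $p_1,\dots,p_{N-1}$ independently and uniformly. Let $y\ne0$, and let $t_0$ be the least point of its support. Then $P_{t_0-N}(y)=y_{t_0}p_N\ne0$. For $t_0-N<i<t_0$, the vector $P_i(y)$ equals $y_{t_0}p_{t_0-i}$ plus a combination of vectors $p_l$ with larger index. Hence these $N-1$ vectors are independent and uniform.

We show that the following two statements hold together with positive probability.

(P1) If $y\ne0$ has at most $w$ nonzero entries, then $P_i(y)\ne0$ for more than $w$ indices $i$.

(P2) If $s\ge1$, $y\in\mathcal Y_s\setminus\{0\}$ and $\rho_s(y)\le Ms/12$, then $P_i(y)\ne0$ for some $i\in[1,s]$.

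For (P1), translate so that $t_0=0$. The vectors $P_i(y)$ with $-N<i<0$ depend only on the restriction of $y$ to $[0,N)$, which has at most $(Nq)^w$ possibilities. So (P1) fails with probability at most

$$(Nq)^wN^wq^{-M(N-1-w)}\le q^{2N-MN/2}<\tfrac12 .$$

We used $N^{2w}\le2^N$ and $N-1-w\ge N/2$.

For (P2), if $t_0>N$, take $i=t_0-N$. Otherwise $[1,s]\subset(t_0-N,t_0)$, and $P_1(y),\dots,P_s(y)$ all vanish with probability $q^{-Ms}$. The rank does not depend on the $p_l$. By (2.3), (P2) fails with probability at most $\sum_{s\ge1}q^{3s-Ms/2}<\frac12$.

Fix $p_1,\dots,p_N$ satisfying (P1) and (P2).

*Step 3: proof of (i) and (iii).* Let $\chi$ be a nontrivial character of $\mathbb F_q$. Let $|I|\le w$, and take a nontrivial character of $V_I$. Let $y$ be its coefficient on $c_I$. If $y=0$, its mean is zero. If $y\neq0$, (P1) gives $i\notin I$ with $P_i(y)\ne0$, and averaging over $a_i$ shows that the mean is again zero. This proves (i).

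In (iii), $f$ is a function of $(a_t,b_t)_{t\le0}$, while $g$ is a function of $(a_t,b_t)_{t>s}$ and $c_{s+1},\dots,c_{s+N}$. Expanding in these last variables gives

$$g=\sum_{y\in\mathcal Y_s}g_y\,\chi\Big(\sum_ty_tc_t\Big),$$

where $g_y$ depends only on $(a_t,b_t)_{t>s}$ and $|g_y|\le1$. Put $J_y=E[fg_y\chi(\sum_ty_tc_t)]$. Then $J_0=Ef\,Eg_0$. If $y\ne0$ and $\rho_s(y)\le Ms/12$, then $J_y=0$, by (P2) and averaging over $a_1,\dots,a_s$.

For any $y$, condition on all $a_t$, on $b_1,\dots,b_s$, and on the $b_t$ absent from (2.2). The remaining expectation has the form $E[\phi(\xi)\psi(\zeta)\chi(\xi'D\zeta)]$. Here $\xi,\zeta$ are independent uniform vectors, $|\phi|,|\psi|\le1$, and $D$ has rank $M\rho_s(y)$. With $\tilde\zeta$ an independent copy of $\zeta$, the Cauchy–Schwarz inequality bounds its squared modulus by

$$E_\xi\big|E_\zeta\psi(\zeta)\chi(\xi'D\zeta)\big|^2\le P(D\zeta=D\tilde\zeta)=q^{-M\rho_s(y)} .$$

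Hence $|J_y|\le q^{-M\rho_s(y)/2}$. For $k>Ms/12$ we have $6k+3s\le7k\le Mk/4$. So (2.3) gives

$$|E(fg)-Ef\,Eg_0|\le\sum_{k>Ms/12}q^{6k+3s-Mk/2}\le\sum_{k>Ms/12}q^{-Mk/4}\le\tfrac12q^{-M^2s/48}.$$

Taking $f=1$ gives the same bound for $|Eg-Eg_0|$, and (iii) follows. $\Box$

We shall apply Lemma 2.1 to blocks of a binary sequence. Periodically placed blocks would create dependence at all distances, so we place them along the following random set.

**Lemma 2.2.** *For each integer $L\ge2$ there is a stationary random set $\mathcal S\subset\mathbb Z$, unbounded in both directions, whose consecutive points are at distances in $[L,2L-1]$ and whose indicator sequence is $L4^L$-dependent.*

*Proof.* By [12, Theorem 1], there is a stationary 1-dependent sequence with four values in which neighbouring terms always differ. The passage from such a colouring to a net is standard, and we include it to obtain the range.

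For every $s<L$, colour each residue class modulo $s$ by an independent copy of this sequence. Each site receives a vector of $L-1$ colours. These vectors form a stationary $L$-dependent sequence, and distinct sites at distance less than $L$ receive different vectors.

Go through the $4^{L-1}$ possible vectors in a fixed order. At each step, select every site carrying the current vector that is at distance at least $L$ from all sites already selected. The resulting set is maximal among sets with mutual distances at least $L$, which gives the bounds on its spacings. Whether a site is selected depends only on the colours within distance $L4^{L-1}$. The dependence range is therefore at most $L+2L4^{L-1}\le L4^L$. $\Box$

The next lemma is one stage of the construction. A *sign sequence* is a stationary sequence whose terms are uniform on $\{-1,1\}$.

**Lemma 2.3.** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$ and $w\ge1$ be integers, and let $1\le\Omega\le m$. Let $X$ be an $m$-dependent sign sequence with entropy rate $\gamma$. Then there is a sign sequence $X'$ such that:*

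*(i) $X'_I$ and $X_I$ have the same law whenever $|I|\le w$;*

*(ii) if $r\ge2^{2^m}$, $f$ depends on finitely many $X'_t$ with $t\le0$, $g$ depends on finitely many $X'_t$ with $t\ge r$, and $|f|,|g|\le1$, then $|\operatorname{Cov}(f,g)|\le2^{-\Omega r}$;*

*(iii) $X'$ is $(2^{2^m}w^2)$-dependent;*

*(iv) $\operatorname{ent}(X')\le\gamma-10^{-6}\gamma^2/\Omega$.*

*Proof.* By (2.1) with $t=1$, we have $1/(2m)\le\gamma\le1$. Put

$$\ell=2m^9,\qquad L=\ell+m,\qquad M=12\lceil288\,\Omega/\gamma\rceil .$$

Then $M\le3500\,\Omega/\gamma\le7000\,m^2$. For large $m$, Bertrand's postulate gives a prime $q$ with

$$\frac{\gamma m^9}{6M}\le\log q\le\frac{\gamma m^9}{3M}.$$

Put $Q=q^{2M+1}$. Then

$$\log Q\le\gamma m^9,\qquad\log q\ge\frac{\gamma L}{18M},\qquad\log q\ge\frac{m^6}{84000}. \tag{2.4}$$

*Step 1: extracting a uniform symbol from a block.* Let $W=(X_1,\dots,X_\ell)$, and let $\pi(x)=P(W=x)$. Partition $[0,1)$ into intervals of lengths $\pi(x)$. Using an independent uniform variable $U$, choose a point uniformly in the interval belonging to $W$. This point is uniform in $[0,1)$.

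Divide $[0,1)$ also into $Q$ equal parts, labelled by $\mathbb F_q^{2M+1}$. Let $\Phi(W,U)$ be the label of the part containing the point. It is exactly uniform. Given $W$, it takes at most $2+Q\pi(W)$ values.

The word $W$ contains $m^8$ independent subwords of length $m$. Let $\xi_i$ be minus the logarithm of the probability of the $i$th one. Then $-\log\pi(W)\ge\sum_i\xi_i$, and $E\sum_i\xi_i\ge\gamma m^9\ge\log Q$. Also $P(\xi_i>m+z)\le2^{-z}$, so $\|\xi_i\|_2\le4m$. Therefore

$$H(\Phi(W,U)\mid W)\le2+E\Big(\log Q-\sum_i\xi_i\Big)^+\le2+\Big(\operatorname{Var}\sum_i\xi_i\Big)^{1/2}\le2+4m^5. \tag{2.5}$$

*Step 2: definition of $X'$.* Fix a set $S=\{\zeta_j\}$ with spacings in $[L,2L-1]$, numbered so that $\zeta_0\le0<\zeta_1$. The *cells* $C_j=[\zeta_j,\zeta_j+\ell)$ are at mutual distances greater than $m$. Let $(U_j)$ be independent uniform variables, independent of $X$. Then the symbols $V_j=\Phi(X_{C_j},U_j)$ are independent and uniform.

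For finite $I$, let $\mathcal N(I)$ be the set of $j$ such that $C_j$ is within distance $m$ of $I$. Then $|\mathcal N(I)|\le2|I|$. By $m$-dependence, $(X_I,V_{\mathcal N(I)})$ is independent of all the other $V_j$. Consequently, for every sequence $v$ of symbols, the laws

$$\Pi_I(\,\cdot\mid S,v)=P\big(X_I\in\cdot\mid V_{\mathcal N(I)}=v_{\mathcal N(I)}\big)$$

are consistent in $I$. They define a law $\Pi(\cdot\mid S,v)$ on $\{-1,1\}^{\mathbb Z}$.

If $I$ and $J$ are at distance at least $\ell+2m$, no cell is within distance $m$ of both. The pairs $(X_I,V_{\mathcal N(I)})$ and $(X_J,V_{\mathcal N(J)})$ are then independent, so

$$\Pi_{I\cup J}=\Pi_I\otimes\Pi_J. \tag{2.6}$$

Take $\mathcal S$ from Lemma 2.2. Independently, take $V'$ from Lemma 2.1 with $2w$ in place of $w$, so that $N=16w^2$. Given these, let $X'$ have law $\Pi(\cdot\mid\mathcal S,V')$. Since $V'$ is stationary, the origin of the numbering of the cells does not affect this law. Hence $X'$ is stationary.

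If $|I|\le w$, then $V'_{\mathcal N(I)}$ is uniform given $\mathcal S$, as is $V_{\mathcal N(I)}$. This proves (i).

*Step 3: proof of (ii) and (iii).* Take $m_0$ so large that $2^{2^m}\ge L4^L+64L$. Let $f$ and $g$ be as in (ii), depending on the coordinates in $I$ and $J$.

The cells indexed by $\mathcal N(I)$ start at or before $m$. Those indexed by $\mathcal N(J)$ start after $r-L$. The number $s$ of cells starting in $(m,r-L]$ satisfies

$$s\ge\frac r{2L}-2\ge\frac r{4L}.$$

By (2.6), $\operatorname{Cov}(f,g\mid\mathcal S)$ is the covariance of two functions of $V'$, bounded by 1, with at least $s$ terms omitted between them. Lemma 2.1 and (2.4) give

$$|\operatorname{Cov}(f,g\mid\mathcal S)|\le q^{-M^2r/(192L)}\le2^{-\gamma Mr/3456}\le2^{-\Omega r}.$$

This conditional covariance vanishes when $r\ge64Lw^2$, since then $s\ge N$.

By stationarity of $V'$, the variable $E(f\mid\mathcal S)$ depends only on $\mathcal S\cap(-\infty,m]$, and $E(g\mid\mathcal S)$ depends only on $\mathcal S\cap(r-L,\infty)$. They are independent by Lemma 2.2. This proves (ii) and (iii).

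*Step 4: proof of (iv).* Let $B_j=[\zeta_j,\zeta_{j+1})$. We have $\mathcal N(B_j)=\{j,j+1\}$. So, given $\mathcal S$, the pair $(X'_{B_j},V'_j)$ has the same law as $(X_{B_j},V_j)$. By (2.1) and (2.5), for each fixed value of $\mathcal S$,

$$H(X'_{B_j}\mid V'_j)=H(X_{B_j})+H(V_j\mid X_{B_j})-\log Q\le\gamma|B_j|+m+2+4m^5-\log Q. \tag{2.7}$$

Fix $n$, and let $\nu$ be the least index with $\zeta_\nu>n$. Then $\nu\ge n/(2L)$. The intervals $B_0,\dots,B_{\nu-1}$ cover $[1,n]$ and have total length at most $n+4L$.

The conditional law of $(X'_1,\dots,X'_n)$ given $\mathcal S$ depends only on $(\zeta_0,\dots,\zeta_\nu)$. This list is described by $\zeta_0$ and its successive spacings, and the description determines where it ends. By Kraft's inequality, its entropy is at most $\log(2L)+E\nu\log L$.

Now describe first this list, then $V'_0,\dots,V'_{\nu-1}$, and then each $X'_{B_j}$. Lemma 2.1(ii) and (2.7) yield

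$$H(X'_1,\dots,X'_n)\le\gamma n-E\nu\,\big(\log q-m-2-4m^5-\log L\big)+O(1)\qquad(n\to\infty).$$

By (2.4), the bracket is at least $\frac12\log q$ if $m_0$ is large. Thus

$$\gamma-\operatorname{ent}(X')\ge\frac{\log q}{4L}\ge\frac\gamma{72M}\ge\frac{10^{-6}\gamma^2}\Omega.\qquad\Box$$

Put $\Psi(r)=2^{2^{r\omega(r)+3}}$.

**Lemma 2.4.** *Assume $A1$ and $\bar A2$, and let $N_0\ge2$. There is a sign sequence $X$ with $\operatorname{ent}(X)=0$, any $N_0$ terms of which are independent, such that*

$$|\operatorname{Cov}(f(X_I),g(X_J))|\le\varepsilon(r) \tag{2.8}$$

*whenever $r\ge1$, $\min J-\max I\ge r$, $|I|+|J|\le\Psi(r)$ and $|f|,|g|\le1$.*

*Proof.* Call $j$ *good* if $\omega(T_{j+6})\le T_j$. The sum of $1/\omega(T_{j+6})$ over the other indices is at most $\sum_j1/T_j<\infty$. So the sum over the good indices diverges, and it diverges over the good indices in some residue class modulo 6.

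Enumerate these as $j_1<j_2<\cdots$, omitting finitely many so that $T_{j_1}\ge\max(m_0,N_0,16)$. Put

$$m_k=T_{j_k},\qquad\Omega_k=\omega(T_{j_k+6}),\qquad r_k=T_{j_k+2},\qquad w_k=T_{j_k+5}.$$

Then $\Omega_k\le m_k$, $r_k=2^{2^{m_k}}$ and $\sum_k1/\Omega_k=\infty$. Since $r_k\omega(r_k)+3\le T_{j_k+3}$, we also have

$$\Psi(r_k)\le w_k,\qquad r_kw_k^2\le T_{j_k+6}\le m_{k+1}. \tag{2.9}$$

Let $X^{(0)}$ be an i.i.d. sign sequence. Obtain $X^{(k)}$ from $X^{(k-1)}$ by Lemma 2.3, with parameters $m_k,\Omega_k,w_k$. By (2.9), $X^{(k)}$ is $m_{k+1}$-dependent, so the induction continues.

By Lemma 2.3(i), each finite-dimensional law is eventually constant in $k$. The limits define a sign sequence $X$, and $X_I$ has the law of $X^{(k)}_I$ whenever $|I|\le w_{k+1}$. Taking $k=0$ shows that any $N_0$ terms are independent.

The rates $\gamma_k=\operatorname{ent}(X^{(k)})$ satisfy

$$\gamma_k\le\gamma_{k-1}-10^{-6}\gamma_{k-1}^2/\Omega_k .$$

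They decrease, and a positive limit would contradict $\sum_k1/\Omega_k=\infty$. Apply (2.1) to $X^{(k)}$ with $t=m=m_{k+1}\le w_{k+1}$. This gives $\operatorname{ent}(X)\le2\gamma_k$, so $\operatorname{ent}(X)=0$.

To prove (2.8), put $r_0=1$ and choose $k$ with $r_k\le r<r_{k+1}$. By (2.9), $|I|+|J|\le w_{k+1}$, so the covariance may be computed for $X^{(k)}$. It is zero if $k=0$, or if $k\ge1$ and $r>T_{j_k+6}$. In the remaining case $\Omega_k\ge\omega(r)$, and Lemma 2.3(ii) applies. $\Box$

For Lipschitz functions we now remove the restriction on $|I|+|J|$. For $f$ on $\{-1,1\}^I$, let $\delta_i(f)$ be the largest change in $f$ caused by flipping coordinate $i$. Put $\|f\|_*=\sum_i\delta_i(f)$ and $\operatorname{osc}f=\max f-\min f$. Note that $\operatorname{osc}f\le\|f\|_*$.

**Lemma 2.5.** *Let $X$ be the sequence of Lemma 2.4. For all finite $I,J$ with $\min J-\max I\ge r\ge1$,*

$$|\operatorname{Cov}(f(X_I),g(X_J))|\le4\varepsilon(r)\big(\|f\|_*\operatorname{osc}g+\|g\|_*\operatorname{osc}f\big).$$

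*Proof.* By homogeneity, assume that $f$ and $g$ have minimum 0 and maximum 1. Put $\delta=\varepsilon(r)$ and $\Lambda=\|f\|_*+\|g\|_*$, so that $\Lambda\ge2$.

Adding unused sites, write $I=\{i_1>i_2>\cdots\}$ and $J=\{j_1<j_2<\cdots\}$. Say that $i_s$ and $j_s$ have *rank* $s$, and give this rank the weight $\delta_{i_s}(f)+\delta_{j_s}(g)$. The weights sum to $\Lambda$.

Let $L_0=\lceil1/\delta\rceil$. Given $L_{k-1}$, consider the disjoint ranges of ranks

$$(8^pL_{k-1},\,8^{p+1}L_{k-1}],\qquad1\le p\le L_{k-1}.$$

One of them has weight at most $\Lambda/L_{k-1}$. Denote it by $(L_k,8L_k]$. Then $8L_{k-1}\le L_k$ and $2L_k\le16^{L_{k-1}}$. It follows that

$$2L_1\le\Psi(r),\qquad2L_{k+1}\le\Psi(7L_k). \tag{2.10}$$

Freeze at the value 1 every coordinate whose rank lies in one of the chosen ranges. Their total weight is at most $\frac87\delta\Lambda$, so the covariance changes by at most $3\delta\Lambda$.

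Let $\Gamma_k$ be the largest absolute covariance between two $[0,1]$-valued functions, one of $X_I$ and one of $X_J$, that use only unfrozen coordinates of rank at most $L_k$. By (2.8) and (2.10), $\Gamma_1\le\delta$.

Take two functions $f,g$ admissible for $\Gamma_{k+1}$. Let $Z$ consist of the $2L_k$ coordinates of rank at most $L_k$. Let $Z^-$ and $Z^+$ consist of the left and right coordinates with ranks in $(8L_k,L_{k+1}]$. These three groups are separated by distances of at least $7L_k$. Put $\bar f(z)=Ef(Z^-,z)$ and $\bar g(z)=Eg(z,Z^+)$. Two applications of (2.8), permitted by (2.10), give

$$\big|E[f(Z^-,z)1_{\{Z=z\}}g(z,Z^+)]-\bar f(z)P(Z=z)\bar g(z)\big|\le2\cdot2^{-7L_k}.$$

Sum over the $4^{L_k}$ values of $z$, and repeat with $f$ or $g$ replaced by 1. The functions $\bar f,\bar g$ are admissible for $\Gamma_k$. Hence

$$\Gamma_{k+1}\le\Gamma_k+6\cdot2^{-5L_k}\le\Gamma_k+1/L_k .$$

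Thus $\Gamma_k\le2\delta$ for all $k$. The original covariance is at most $3\delta\Lambda+2\delta\le4\delta\Lambda$. $\Box$

The last lemma treats all filtrations at once. It is a form of the known fact that zero entropy is incompatible with martingale differences. The filtration need not be stationary.

**Lemma 2.6.** *Let $(e_t)$ be real, stationary and square integrable, with zero entropy. For every filtration $(\mathcal F_t)$ on any space carrying it, and every $m\ge1$,*

$$\frac1n\sum_{t=1}^n\big\|E(e_t\mid\mathcal F_{t+m})-E(e_t\mid\mathcal F_{t-m})\big\|_2^2\longrightarrow0 .$$

*Proof.* The difference of the two conditional expectations is an orthogonal projection of $e_t$. By approximation in $L^2$, it suffices to treat $Z_t=\phi(e_t)$, where $\phi$ has finite range and $|\phi|\le B$.

Put $Z=(Z_1,\dots,Z_n)$, and fix an integer $s$. The quantity $H(Z\mid\mathcal F_{t+s-1})-H(Z\mid\mathcal F_{t+s})$ is the mean relative entropy between the two conditional laws of $Z$. Passing from $Z$ to its coordinate $Z_t$ can only decrease relative entropy. So Pinsker's inequality gives, for $1\le t\le n$,

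$$\|E(Z_t\mid\mathcal F_{t+s})-E(Z_t\mid\mathcal F_{t+s-1})\|_2^2\le2B^2\big\{H(Z\mid\mathcal F_{t+s-1})-H(Z\mid\mathcal F_{t+s})\big\}.$$

The sum over $t$ telescopes and is at most $2B^2H(Z)=o(n)$. Summing over $-m<s\le m$ and using orthogonality finishes the proof. $\Box$

We can now prove both directions of (1.4).

**Theorem 2.1.** *Assume $A1$ and $A2$. Let $(\mathbf e_t)$ be a stationary sequence in $\mathbb R^d$ with $\lambda(r)=O(\varepsilon(r))$. Then its canonical probability space has a stationary filtration such that, up to null sets, $\bigcap_t\mathcal M_t$ is trivial and $\bigvee_t\mathcal M_t$ is the whole $\sigma$-field. In particular, if the sequence is centered and square integrable, it is a mixingale.*

*Proof.* Let $\tau$ be the shift. We use the theorem of Rokhlin and Sinai [17]: an automorphism of a Lebesgue probability space has such a filtration if and only if $\operatorname{ent}((Y\circ\tau^t)_t)>0$ for every nonconstant $Y$ with finitely many values. Once the filtration exists, (1.3) follows from the martingale convergence theorems.

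*Step 1: discretization.* Call $x\in\mathbb R$ *regular* if, for each coordinate $e_{0c}$ of $\mathbf e_0$,

$$\sup_{\delta>0}\delta^{-1}P(|e_{0c}-x|\le\delta)<\infty .$$

Almost every $x$ is regular, because a distribution function has a finite derivative almost everywhere. Let $G$ be a finite set of regular points, and let $b\ge0$. Let $Z$ be any function of the positions, relative to $G$, of the coordinates of $\mathbf e_{-b},\dots,\mathbf e_b$. Every variable with finitely many values agrees with such a $Z$, having the same possible values, outside an event of arbitrarily small probability.

For $M\ge2b+1$, put $Z_t=Z\circ\tau^{Mt}$. Let $f,g$ be bounded by 1 and depend on $u$ and $v$ of the $Z_t$. Suppose the indices of $f$ precede those of $g$ by at least $r$. The underlying errors are then separated by at least $Mr-2b\ge r$.

Multiply $f$ by the product of $\min\{1,\operatorname{dist}(x,G)/\delta\}$ over the scalar coordinates $x$ that it involves, where $0<\delta\le1$. The result is Lipschitz with constant $1/\delta$, and it differs from $f$ with probability $O(u\delta)$. Do the same for $g$, and take $\delta=\varepsilon(Mr-2b)^{1/3}$. The definition of $\lambda$ gives

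$$|\operatorname{Cov}(f,g)|\le C\,uv\,\varepsilon(Mr-2b)^{1/3}\le C\,uv\,\varepsilon(r)^{1/3}, \tag{2.11}$$

where $C$ does not depend on $M$.

*Step 2: the entropy lost between $T_j$ and $T_{j+1}$.* Let $Z$ have at most $2^a$ values, with $a\ge1$, and write $H_k=H(Z_1,\dots,Z_k)/k$. Put

$$k=T_j,\qquad r=r_j=T_{j-1}+\Big\lceil\frac{3(a+5)T_j}{\omega(T_{j-1})}\Big\rceil .$$

Then $\varepsilon(r)^{1/3}\le2^{-(a+5)k}$. Take $2^k$ blocks of $k$ consecutive terms, omitting $r$ terms between successive blocks.

Separate the blocks one at a time. At each step apply (2.11), for each of the at most $2^{ak}$ values of the new block, to the indicator of that value and a function of the earlier blocks. The total variation distance between the joint law and the product law is at most

$$2^k\cdot2^{ak}\cdot C(2^kk)k\cdot2^{-(a+5)k}\le2^{-k},$$

provided that $j$ exceeds a bound independent of $M$. By maximal coupling and Fano's inequality, the joint entropy of the blocks is at least $2^kkH_k-ak-1$.

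The blocks lie within $2^k(k+r)$ consecutive terms, and $H_n$ is nonincreasing in $n$. Since $2^k=T_{j+1}$, we obtain

$$H_{T_{j+1}}\ge H_{T_j}-a\,\frac{r_j}{T_j}-\frac{a+1}{T_{j+1}}. \tag{2.12}$$

*Step 3: conclusion.* By $A2$, the losses in (2.12) are summable, and they do not depend on $M$. For each fixed $j$, (2.11) shows that $Z_1,\dots,Z_{T_j}$ become independent as $M\to\infty$, so that $H_{T_j}\to H(Z)$. Therefore

$$\lim_{M\to\infty}\operatorname{ent}\big((Z\circ\tau^{Mt})_t\big)=H(Z). \tag{2.13}$$

Suppose that $Y$ has finitely many values and $(Y\circ\tau^t)_t$ has entropy rate zero. Then so does $(Y\circ\tau^{Mt})_t$, for every $M$. Given $\delta>0$, choose $Z$ as in Step 1 with $H(Z\mid Y)\le\delta$ and $H(Y\mid Z)\le\delta$. Then $\operatorname{ent}((Z\circ\tau^{Mt})_t)\le\delta$ for every $M$. By (2.13), $H(Z)\le\delta$, and hence $H(Y)\le2\delta$. So $Y$ is constant. $\Box$

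**Theorem 2.2.** *Assume $A1$ and $\bar A2$. Let $F$ be a distribution on $\mathbb R$ with mean zero and variance $\sigma^2\in(0,\infty)$, and let $N_0\ge2$. There is a stationary sequence $(e_t)$ with marginal law $F$ such that:*

*(i) any $N_0$ of its terms are independent;*

*(ii) $\kappa(r)\le32\sigma^2\varepsilon(r)$ and $\lambda(r)\le\eta(r)\le80\sigma\varepsilon(r)$ for all $r\ge1$;*

*(iii) it has zero entropy, and for every $k$ the variable $e_0$ is almost surely a function of $(e_t)_{t\le-k}$;*

*(iv) it is not a mixingale. For every stationary filtration, on any space carrying the sequence, $E(e_0\mid\mathcal M_t)$ does not depend on $t$.*

*Proof.* Let $X^1,X^2,\dots$ be independent copies of the sequence in Lemma 2.4. Let $F^{-1}$ be the quantile function, and put

$$e_t=F^{-1}\Big(\sum_{p\ge1}2^{-p}\,\frac{1+X_t^p}2\Big).$$

The marginal law is $F$, and (i) is inherited from the $X^p$.

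For (ii), let $\mathcal G_p$ be generated by the sequences $X^1,\dots,X^p$, with $\mathcal G_0$ trivial. Put $\Delta_{p,t}=E(e_t\mid\mathcal G_p)-E(e_t\mid\mathcal G_{p-1})$. The variable $|\Delta_{p,t}|$ is $\mathcal G_{p-1}$-measurable, and $\sum_pE\Delta_{p,t}^2=\sigma^2$.

The averages of $F^{-1}$ over the $2^p$ dyadic intervals of length $2^{-p}$ are nondecreasing, and they are bounded in absolute value by $2^{p/2}\sigma$. Telescoping their differences gives $E|\Delta_{p,t}|\le2^{1-p/2}\sigma$. Hence $\sum_pE|\Delta_{p,t}|\le5\sigma$.

Take $f,g$ as in the definition of the coefficients, and put $f_p=E(f\mid\mathcal G_p)$ and $g_p=E(g\mid\mathcal G_p)$. Then

$$\operatorname{Cov}(f,g)=\sum_{p\ge1}E\operatorname{Cov}(f_p,g_p\mid\mathcal G_{p-1}). \tag{2.14}$$

Given $\mathcal G_{p-1}$, the variable $f_p$ is a function of $X^p_{s_1},\dots,X^p_{s_u}$. Flipping $X^p_t$ changes only $e_t$. Because $F^{-1}$ is monotone, the mean absolute size of this change, over the later digits, is $2|\Delta_{p,t}|$. Thus

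$$\|f_p\|_*\le2\operatorname{Lip}f\sum_{i=1}^u|\Delta_{p,s_i}|,\qquad\|g_p\|_*\le2\operatorname{Lip}g\sum_{j=1}^v|\Delta_{p,t_j}| .$$

By Lemma 2.5, the conditional covariance in (2.14) is bounded in absolute value by each of

$$8\varepsilon(r)\|f_p\|_*\|g_p\|_*\qquad\text{and}\qquad8\varepsilon(r)(\|f_p\|_*+\|g_p\|_*).$$

Take expectations and sum over $p$. The first bound, with the Cauchy–Schwarz inequality, gives the estimate for $\kappa$. The second gives the estimate for $\eta$.

For (iii), let $\phi$ have finite range. The sequence $(X^1_t,\dots,X^p_t)_t$ has entropy rate zero. So the entropy rate of $(\phi(e_t))$ is at most $H(\phi(e_0)\mid X^1_0,\dots,X^p_0)$, which tends to zero as $p\to\infty$.

Entropy rate zero means that $\phi(e_0)$ is a function of $(\phi(e_t))_{t<0}$. By iteration, it is a function of $(\phi(e_t))_{t\le-k}$. Approximating $e_0$ by such variables proves (iii).

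For (iv), suppose that (1.3) holds. For large $m$, every term of the sum in Lemma 2.6 is then at least $\sigma^2/4$, which is impossible. For a stationary filtration, all terms of that sum are equal, so they vanish. Thus $E(e_0\mid\mathcal M_m)=E(e_0\mid\mathcal M_{-m})$ for every $m$, and the assertion follows. $\Box$

The next theorem settles the conjecture in [9]. Its hypothesis on the rate includes every geometric rate.

**Theorem 2.3.** *Let $(e_t)$ be the sequence of Theorem 2.2, where $F$ has a moment of some order greater than 2. Put $S_n=e_1+\dots+e_n$. Then $n^{-1/2}S_{\lfloor n\cdot\rfloor}$ converges weakly to $\sigma$ times a standard Brownian motion. The sequence is neither Gaussian nor associated. For every stationary filtration on any space carrying it,*

$$\|E(e_t\mid\mathcal M_0)\|_2^2+\|e_{-t}-E(e_{-t}\mid\mathcal M_0)\|_2^2=\sigma^2, \tag{2.15}$$

$$\|E(S_n\mid\mathcal M_0)\|_2^2+\|S_n-E(S_n\mid\mathcal M_n)\|_2^2=n\sigma^2. \tag{2.16}$$

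*Moreover, $E(S_n-D_1-\dots-D_n)^2\ge n\sigma^2$ for all square integrable martingale differences $(D_t)$ with respect to that filtration.*

*Proof.* By [9, Theorem 2.1], Donsker's theorem holds for a centered stationary sequence with a moment of order $p>2$ and $\kappa(r)=O(r^{-c})$ for some $c>2+1/(p-2)$. The limiting variance is the sum of the covariances. Here that sum is $\sigma^2$, since the terms are pairwise independent.

Uncorrelated variables are independent if they are jointly Gaussian, and also if they are associated [16]. Independence would contradict Theorem 2.2(iii).

By Theorem 2.2(iv), $E(e_s\mid\mathcal M_t)$ does not depend on $t$. Identities (2.15) and (2.16) follow from stationarity and Pythagoras' theorem. Finally,

$$E(e_sD_t)=E\big[\{E(e_s\mid\mathcal M_t)-E(e_s\mid\mathcal M_{t-1})\}D_t\big]=0$$

for all $s,t$, which gives the last assertion. $\Box$

Heyde's condition, numbered (1.1) in [9], requires both $\sum_{t\ge0}E(e_t\mid\mathcal M_0)$ and $\sum_{t\ge0}\{e_{-t}-E(e_{-t}\mid\mathcal M_0)\}$ to converge in $L^2$. By (2.15), it fails for every $\mathcal M_0$. So does every criterion that yields an $L^2$ martingale approximation along a stationary filtration, or that makes both terms in (2.16) of order $o(n)$.

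We return to model (1.2). Put $K_h(x)=K(x/h)/h$. The local linear estimator is $\hat\theta(t)=\hat{\mathbf a}$, where $(\hat{\mathbf a},\hat{\mathbf b})$ minimizes

$$\sum_{i=1}^n\big\|\mathbf Y_i-\mathbf A\{\mathbf a+\mathbf b(t_i-t)\}\big\|^2K_h(t_i-t).$$

Write $\mu_2=\int x^2K(x)\,dx$ and $v_0=\int K(x)^2dx$.

**Theorem 2.4.** *Assume $A1$, $\bar A2$ and $A3$. There are stationary errors $\mathbf e_i\sim N(0,\sigma^2\mathbf I_d)$, with $\kappa(r)$, $\eta(r)$ and $\lambda(r)$ all $O(\varepsilon(r))$, for which the following hold at every $t\in(0,1)$.*

*(i) The estimator has the same limit as under independent errors:*

$$\sqrt{nh}\Big\{\hat\theta(t)-\theta(t)-\frac{h^2}2\mu_2\theta''(t)\Big\}\xrightarrow{d}N\big(0,\,v_0\sigma^2(\mathbf A'\mathbf A)^{-1}\big).$$

*(ii) Let $i=\lfloor nt\rfloor$. For every fixed $k\ge1$ there are forecasts $\hat{\mathbf Y}_{i+k}$, based on $\mathbf Y_1,\dots,\mathbf Y_i$ and on the law of the errors but not on $\theta$, such that*

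$$E\|\mathbf Y_{i+k}-\hat{\mathbf Y}_{i+k}\|^2\to0 .$$

*Proof.* Apply Theorem 2.2 with $F=N(0,\sigma^2)$ and $N_0=2d$, and put $e_{ij}=e_{(i-1)d+j}$. The vectors $\mathbf e_i$ have the stated law and are pairwise independent. Their dependence coefficients satisfy the bounds of Theorem 2.2 multiplied by $d^2$.

(i) Put $x_i=(t_i-t)/h$ and $s_l=(nh)^{-1}\sum_ix_i^lK(x_i)$. Then $s_l\to\int x^lK(x)\,dx$, and

$$\hat\theta(t)=\mathbf A^{-1}\frac1{nh}\sum_i\frac{s_2-s_1x_i}{s_0s_2-s_1^2}\,K(x_i)\mathbf Y_i .$$

By Taylor's formula, its mean is $\theta(t)+\frac12h^2\mu_2\theta''(t)+o(h^2)$. The errors are uncorrelated, so

$$\sqrt{nh}\,\{\hat\theta(t)-E\hat\theta(t)\}=\mathbf A^{-1}(nh)^{-1/2}\sum_iK(x_i)\mathbf e_i+o_P(1).$$

For $\mathbf c\in\mathbb R^d$, put $W_n(x)=(nh)^{-1/2}\sum_{-1<x_i\le x}\mathbf c'\mathbf e_i$. The sequence $(\mathbf c'\mathbf e_i)$ satisfies the hypotheses of [9, Theorem 2.1]. So $W_n$ converges weakly on $[-1,1]$ to a Brownian motion with variance parameter $\sigma^2\|\mathbf c\|^2$. Consequently

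$$(nh)^{-1/2}\sum_iK(x_i)\,\mathbf c'\mathbf e_i=-\int_{-1}^1K'(x)W_n(x)\,dx\xrightarrow{d}N(0,v_0\sigma^2\|\mathbf c\|^2).$$

The Cramér–Wold device gives (i).

(ii) Fix $\delta>0$. By Theorem 2.2(iii), there are an integer $u$ and a bounded Lipschitz map $\phi$ with

$$\|\mathbf e_k-\phi(\mathbf e_{1-u},\dots,\mathbf e_0)\|_2\le\delta .$$

Let $\bar{\mathbf Y}$ be the mean of the last $\lfloor\sqrt n\rfloor$ observations up to time $i$. Then $\|\bar{\mathbf Y}-\mathbf A\theta(t_j)\|_2=O(n^{-1/4})$, uniformly over $|j-i|\le\sqrt n$. The forecast

$$\hat{\mathbf Y}_{i+k}=\bar{\mathbf Y}+\phi\big(\mathbf Y_{i+1-u}-\bar{\mathbf Y},\dots,\mathbf Y_i-\bar{\mathbf Y}\big)$$

has $L^2$ error at most $\delta+O\big((1+u\operatorname{Lip}\phi)\,n^{-1/4}\big)$. Let $\delta\to0$ so slowly that $u\le\sqrt n$ and $u\operatorname{Lip}\phi=o(n^{1/4})$. $\Box$

## 3 Conclusions

We have found the exact condition under which $\kappa$-, $\eta$- or $\lambda$-weak dependence at rate $2^{-r\omega(r)}$ forces a stationary sequence to be a mixingale. It is the convergence of $\sum_j1/\omega(T_j)$. The reason is the same in both directions. When the block length passes from $T_j$ to $T_{j+1}$, weak dependence limits the loss of entropy per symbol to order $1/\omega(T_{j-1})$. The construction realizes comparable losses for as long as the entropy stays away from zero.

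At every polynomial or geometric rate, weak dependence therefore covers sequences that stationary martingale approximation cannot reach, as Doukhan and Wintenberger conjectured. In the flexible seasonal model it can justify normal inference for the trend and seasonal effects, but it does not imply that the errors are unpredictable.

Theorem 2.1 gives no rate in (1.3), and the forecasts in Theorem 2.4 need far too much data for practical use. We have not determined whether $A2$ also forces the errors to be a function of an i.i.d. sequence.

## References

[1] R.C. Bradley, A bilaterally deterministic $\rho$-mixing stationary random sequence, Trans. Amer. Math. Soc. 294 (1986), 233–241.

[2] R. Burton, M. Denker, On the central limit theorem for dynamical systems, Trans. Amer. Math. Soc. 302 (1987), 715–726.

[3] Z. Cai, R. Chen, Flexible seasonal time series models, Advances in Econometrics 20B (2006), 63–87.

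[4] B. Chor, O. Goldreich, Unbiased bits from sources of weak randomness and probabilistic communication complexity, SIAM J. Comput. 17 (1988), 230–261.

[5] J. Dedecker, P. Doukhan, A new covariance inequality and applications, Stochastic Process. Appl. 106 (2003), 63–80.

[6] J. Dedecker, P. Doukhan, G. Lang, J.R. León, S. Louhichi, C. Prieur, Weak Dependence: With Examples and Applications, Springer, 2007.

[7] D. Dolgopyat, A. Kanigowski, F. Rodriguez Hertz, Exponential mixing implies Bernoulli, Ann. of Math. 199 (2024), 1225–1292.

[8] P. Doukhan, S. Louhichi, A new weak dependence condition and applications to moment inequalities, Stochastic Process. Appl. 84 (1999), 313–342.

[9] P. Doukhan, O. Wintenberger, An invariance principle for weakly dependent stationary general models, Probab. Math. Statist. 27 (2007), 45–73; arXiv:math/0603221.

[10] L. Flaminio, Mixing $k$-fold independent processes of zero entropy, Proc. Amer. Math. Soc. 118 (1993), 1263–1269.

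[11] M.I. Gordin, The central limit theorem for stationary processes, Soviet Math. Dokl. 10 (1969), 1174–1176.

[12] A.E. Holroyd, T.M. Liggett, Finitely dependent coloring, Forum Math. Pi 4 (2016), e9.

[13] R. Impagliazzo, N. Nisan, A. Wigderson, Pseudorandomness for network algorithms, Proc. 26th ACM Symposium on Theory of Computing (1994), 356–364.

[14] K.-H. Kim, H.-M. Pak, Asymptotic normality of estimates in flexible seasonal time series model with weak dependent error terms, arXiv preprint, March 2013.

[15] D.L. McLeish, A maximal inequality and dependent strong laws, Ann. Probab. 3 (1975), 829–839.

[16] C.M. Newman, A.L. Wright, An invariance principle for certain dependent sequences, Ann. Probab. 9 (1981), 671–675.

[17] V.A. Rokhlin, Ya.G. Sinai, Construction and properties of invariant measurable partitions, Dokl. Akad. Nauk SSSR 141 (1961), 1038–1041.

[18] D. Volný, Invariance principles and Gaussian approximation for strictly stationary processes, Trans. Amer. Math. Soc. 351 (1999), 3351–3371.
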